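# Farthest Insertion with Rectilinear Distances

Claude

*Autonomous unpublished manuscript*

Farthest insertion builds subtours of low eccentricity, but the classical bound on their length grows with the logarithm of the number of nodes. This paper determines the dimensions in which that bound can be replaced by a constant when distances are rectilinear. In the plane, every subtour constructed is within a constant factor of the shortest tour on its nodes, for every starting node and every way of breaking ties. In three dimensions there is no such constant if ties may be broken unfavourably. In four dimensions there is none however the starting node is chosen and however ties are broken. It follows that in the rectilinear plane a single run approximates both the length and the eccentricity of every subtour centre within constant factors. The constant in the length bound is large and is not estimated.

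keywords: tour, farthest insertion, rectilinear distance, worst-case ratio, subtour centre

## 1. INTRODUCTION

A central cycle problem asks for a short subtour that passes near every node. Farthest insertion is a natural heuristic for it: take the node farthest from the current subtour and insert it where it adds least length. Lamb [10] notes that the eccentricity obtained is within a factor of two of the best possible for the number of nodes, while the length is guaranteed only within a logarithmic factor. He gives a modified heuristic with length ratio two, yet finds that the unmodified one usually does better. This raises a question that goes back to Rosenkrantz *et al.* [11]: does farthest insertion itself have a constant ratio?

We answer this question for rectilinear distances, the usual model for travel on a street grid or by a machine that moves along one axis at a time. Taken over all runs, the worst-case ratio is bounded in two dimensions (Theorem 1) and unbounded in three or more (Theorem 2). From four dimensions on there are instances on which every run is bad, so trying all starting nodes does not help.

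Section 2 fixes terminology and Section 3 describes earlier work. Section 4 proves the bound in the plane and applies it to subtour centres. Section 5 constructs the bad instances and can be read independently of Section 4.

## 2. DEFINITIONS

An *instance* is a finite set of points of $\mathbb R^k$, called *nodes*, with distance $d(u,v)=\|u-v\|_1$. We write $B(v,s)$ for the closed ball of radius $s$ about $v$. As in [10], a circuit may have just one or two nodes. A subtour $S$ has length $l(S)$. Its *eccentricity* $e(S)$ is the greatest distance from a node to the nearest node of $S$.

The *box* $[p,q]$ of an edge $pq$ is the smallest product of intervals containing $p$ and $q$. Put $\Delta(p,v,q)=d(p,v)+d(v,q)-d(p,q)$. Treating each coordinate separately gives

$$\Delta(p,v,q)=2\,d(v,[p,q]). \tag{1}$$

A *run* of farthest insertion starts with a circuit $S_1$ on one node $v_1$. To get $S_i$ it chooses a node $v_i$ farthest from the nodes of $S_{i-1}$ and inserts it in an edge $pq$ of $S_{i-1}$ minimising $\Delta(p,v_i,q)$. Ties may be broken in any way. By (1), a node goes into an edge whose box is nearest to it.

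Nodes already inserted are *present*. The *cost* of $v_i$ is $c(v_i)=l(S_i)-l(S_{i-1})$, and we put $\rho(v_i)=e(S_{i-1})$. These values of $\rho$ are nonincreasing, and $c(v)\le 2\rho(v)$. Throughout, $T$ is the length of the final tour and $L$ is the length of a shortest tour.

## 3. BACKGROUND

Rosenkrantz *et al.* [11] show that $T\le(\lceil\log_2n\rceil+1)L$ for any order of insertion of $n$ nodes in any metric space. Hurkens [8] gives instances on which the ratio for farthest insertion approaches 6.5, and Euclidean instances with ratio about 2.43. I know of no published improvement on the logarithmic bound for the rectilinear plane, and no published family of instances with unbounded ratio. The nearest neighbour and greedy heuristics both have logarithmic ratio on rectilinear instances [7, 3]. The eccentricity bound for farthest selection is due to Dyer and Frieze [5] and Gonzalez [6].

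Azar [1] and Bafna *et al.* [2] show that a badly chosen insertion order can give ratio $\Omega(\log n/\log\log n)$ in the Euclidean plane. They insert successively finer rows of nodes, in an order quite unlike that of farthest insertion. Section 5 borrows their rows and uses a third coordinate to force the order.

Section 4 uses one external result, the following theorem of Jones [9]. For a closed curve $\Gamma$ in the plane and a dyadic square $Q$ of side $s(Q)$, let $\beta(Q)s(Q)$ be the width of the narrowest strip containing $\Gamma\cap3Q$, where $3Q$ is the concentric square of three times the side. Then

$$\sum_Q\beta(Q)^2s(Q)=O(\text{length of }\Gamma).$$

Our division into regions in Lemma 3 is a stopping-time argument of the kind used by David and Semmes [4]. Jones [9] and Schul [12] also construct short connected sets by procedures resembling farthest insertion. Those procedures make local connections. The tour heuristic may choose an arbitrarily long edge, and most of Section 4 deals with that possibility.

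## 4. A BOUND IN THE PLANE

In this section we show that $T$ is at most a constant multiple of $L$ plus a small fraction of $T$ itself. Near most insertions the nodes lie close to a line. There, a typical insertion pays to cross some horizontal or vertical levels that a short reference curve also crosses. If many insertions pay for the same crossing, the final tour must contain long edges or deep reversals that far outweigh them.

Fix a run and write $u=(x_u,y_u)$. Regard the final tour as a sequence beginning and ending at $v_1$, and call its edges *final*. Insertion preserves cyclic order, so every edge of an intermediate circuit corresponds to a part of this sequence, its *arc*.

The letters $r$ and $\lambda$ denote integer powers of two. A node $v\ne v_1$ has *phase* $r$ if $r\le\rho(v)<2r$. Then $c(v)<4r$ and $r\le L$, and $v$ and the nodes before it are at mutual distances at least $r$.

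Let $m$ be a large power of two, to be fixed at the end. Constants in $O(\cdot)$ are absolute, and those in $O_m(\cdot)$ depend only on $m$. A set of nodes is *negligible* if its total cost is $O(T/m)+O_m(L)$.

**Lemma 1** *Let $u_0,\ldots,u_N$ be a sequence of total length $W$ in a metric space. There are sets of indices $Z_\lambda$ with $\sum_\lambda\lambda|Z_\lambda|\le6W$ such that, whenever $i<j<k$ and $\Delta(u_i,u_j,u_k)>\lambda$, some member of $Z_\lambda$ lies strictly between $i$ and $k$.*

*Proof.* Let $l(Z)$ be the length of the subsequence indexed by $Z\cup\{0,N\}$. Choose $Z_\lambda$ to maximise $l(Z)-\lambda|Z|/3$, and call the maximum $F_\lambda$. If $Z_\lambda$ had no member between $i$ and $k$, adding $i$, $k$ and then $j$ would increase $l$ by more than $\lambda$, contradicting maximality. Also $0\le F_\lambda\le W$ and $F_{\lambda/2}\ge F_\lambda+\lambda|Z_\lambda|/6$. Summing over $\lambda$ gives the bound. ∎

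Unless we say otherwise, $Z_\lambda$ refers to the final tour. Summing a geometric series for each edge, we also have

$$\sum_\lambda\lambda\,|\{i:d(u_{i-1},u_i)\ge\lambda\}|\le2W. \tag{2}$$

A node $v$ of phase $r$ is *straight* if there is a line $\ell_v$ through $v$ such that, in $B(v,m^6r)$, every node is within $r/m^4$ of $\ell_v$ and every point of $\ell_v$ is within $r/m^4$ of a node. This refers to all nodes, present or not.

**Lemma 2** *The phases of the nodes that are not straight have sum $O_m(L)$.*

*Proof.* Apply Jones's theorem to a shortest tour. Assign to $v$ a dyadic square of side $8m^6r$ containing it. Each square is assigned to $O_m(1)$ nodes. So, apart from nodes whose phases sum to $O_m(L)$, all nodes of $B(v,8m^6r)$ are within $r/(10m^4)$ of a line through $v$.

Suppose this holds, but a point $o$ of the line in $B(v,m^6r)$ has no node within $r/m^4$. Let $Z^*_r$ be given by Lemma 1 for the shortest tour, opened at $v_1$. We claim that $B(v,8m^6r)$ contains $v_1$, a member of $Z_r^*$, or an end of an edge of that tour of length at least $r/m^4$.

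Otherwise follow the tour from $v$ in both directions to the first nodes $z,z'$ outside $B(v,2m^6r)$. The steps are too short to pass $o$. Hence $z$ and $z'$ are on the same side of $v$, and $\Delta(z,v,z')>r$. This puts a member of $Z_r^*$ in the ball, a contradiction.

Each object in the claim serves $O_m(1)$ nodes of phase $r$. Lemma 1 and (2) complete the proof. ∎

**Lemma 3** *The straight nodes can be partitioned into horizontal and vertical regions. A horizontal region has a piecewise linear function $f$, with slopes in $[-2,2]$, on an interval of length $w$. Its nodes are vertices of the graph of $f$. Call the segments of the graph links, and let the zone of the region consist of all nodes $u$ over the interval with $|y_u-f(x_u)|\le w$. Then the following hold.*

*(a) Each node $v$ of the region has phase $O(w)$, and $\ell_v$ has slope in $[-2,2]$.*

*(b) A zone node $u$ over a link of width $\omega$ satisfies $|y_u-f(x_u)|\le\omega$.*

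*(c) Given $u$ and $\lambda$, there are $O(1)$ regions with $w\ge\lambda$ in which $u$ is a zone node over a link of width less than $\lambda$.*

*The same holds for vertical regions with the coordinates exchanged. The sum of $w$ over all regions is $O_m(L)$.*

*Proof.* Let $v$ be straight, of phase $r$. In this paragraph and the next, distances are correct to within $O(r/m^4)$. Just before $v$ is inserted, every nearby point of $\ell_v$ is within $\rho(v)$ of a present node. So the present nodes $a,b$ nearest to $v$ on either side are at most $2\rho(v)$ apart. Each is at least $\rho(v)$ from $v$, so $v$ is their midpoint. Call $ab$ the *base* of $v$, and $av$ and $vb$ its *halves*.

There is a node at the midpoint of each half. So the first node $u$ of $B(v,m^6r)$ later inserted between the ends of a half has $\rho(u)=\rho(v)/2$ and is at that midpoint. If $u$ is straight, the half is its base and we call $u$ a *child* of $v$. Otherwise we call the half *terminal*. In either case $u$ determines the half. Thus the straight nodes form a forest, and by Lemma 2 the terminal halves have total length $O_m(L)$.

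Each root starts a region. A child joins the region of its parent if its base makes an angle of at most $10^\circ$ with the first base of that region. Otherwise it starts a new region. The links of a region are the halves of its nodes that are not bases of its nodes. They form a path joining the ends of the first base.

In Euclidean length, this path exceeds the first base by at least $1-\cos10^\circ$ times the length of its nonterminal links. Summed over regions, these excesses telescope to at most the total length of the terminal halves. Hence all links together have length $O_m(L)$.

Call a region horizontal if its first base is within $45^\circ$ of the $x$-axis, and vertical otherwise. For large $m$, the links and the lines $\ell_v$ of a horizontal region are within $56^\circ$ of that axis. This defines $f$ and gives (a).

For (b), suppose $u$ is over the base of a node $v$ of the region and $|y_u-f(x_u)|$ is at most the width of that base. Then $u$ and the vertices of the graph over the base lie in $B(v,m^6r)$. So $|y_u-f(x_u)|=O(r/m^4)$, which is less than the width of either half. Induction from the first base gives (b).

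For (c), widths are roughly halved at each generation, so some base over $x_u$ has width in $[\lambda,3\lambda)$. Its node is within $O(\lambda)$ of $u$ and has $\rho\ge\lambda/3$. There are $O(1)$ such nodes. ∎

By symmetry we need only consider horizontal regions. If $v$ is in one and has phase $r$, then every node $u$ with $r\le d(u,v)\le m^6r$ satisfies

$$|x_u-x_v|\ge d(u,v)/4. \tag{3}$$

**Lemma 4** *Apart from a negligible set, every node $v$ of phase $r$ in a horizontal region has $c(v)\le4r/m$. Moreover, on each side of such a $v$ there is a node $p$ within $r/m^4$ of $\ell_v$ with*

$$0<|x_p-x_v|\le m^2r\qquad\text{and}\qquad|y_p-y_v|\ge c(v)/2.$$

*Proof.* Call the circuit at the start of phase $r$, and its nodes and edges, *old*. Every node is within $2r$ of an old node. *Mark* an old edge if its arc contains a final edge of length at least $m^2r$ or has a member of $Z_{m^2r}$ in its interior.

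A ball of radius $4mr$ contains $O(m)$ straight nodes of phase $r$. So, by Lemma 1 and (2), those within $4mr$ of $v_1$ or of an end of a marked edge are negligible. Let $v$ be any other, and let $\sigma$ be the slope of $\ell_v$.

Consider an old edge with an end $a$ within $4mr$ of $v$, and a present node $u$ on its arc. We claim:

(i) if $|x_u-x_v|\le m^2r$, then $u$ is within $r/m^4$ of $\ell_v$;

(ii) if $|\sigma|\ge m^{-3}$, then $y_u-y_v$ has the sign of $\sigma(x_u-x_v)$.

For $u\in B(v,m^6r/2)$ these follow from straightness and (3). Otherwise let $z$ be the first node outside that ball on the arc from $a$. The edge is unmarked, so $z\in B(v,m^6r)$ and $z$ is within $m^2r/2$ of $[a,u]$. Now $|x_z-x_v|\ge m^6r/8$, and in case (ii) also $|y_z-y_v|\ge m^3r/9$. Hence $u$ is far from $v$, on the same side as $z$, in the coordinates concerned. This proves the claim.

We treat the left side of $v$, the right being symmetric. By straightness there is an old node $o$ to the left of $v$ within distance $6r$. Walk from $o$ along the old circuit in both directions, stopping at the first node whose $x$-coordinate is outside $(x_v-mr,x_v)$. By (i) and induction, the interior nodes of this walk are within $4mr$ of $v$. In particular none is $v_1$.

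Suppose both ends of the walk have $x\le x_v-mr$. With $o$ they form a triple with $\Delta>mr$, so the arc of the walk has a member of $Z_{mr}$ in its interior. We show that an old node is interior to $O(1)$ such walks.

Among the nodes whose walks share it, let $v$ be leftmost and let $v'$, with starting node $o'$, be another. All interior nodes of the walk of $v'$ have $x>x_v-mr$, so they are interior to the walk of $v$. Thus $x_{v'}-6r\le x_{o'}<x_v$, and (3) leaves $O(1)$ choices for $v'$. Each member of $Z_{mr}$ therefore serves $O(1)$ nodes, and these nodes are negligible.

In the remaining case the walk ends with an edge $ab$ such that $x_v-mr<x_a<x_v\le x_b$. Just before $v$ is inserted, the path that has replaced $ab$ contains an edge $pq$ with $x_p<x_v\le x_q$. Since $ab$ is unmarked, $x_p\ge x_a-m^2r/2\ge x_v-m^2r$. So (i) applies to $p$, and (1) gives $c(v)\le2|y_p-y_v|$. If $|\sigma|<m^{-3}$ this is at most $4r/m$. Otherwise (ii) gives $v\in[p,q]$ and $c(v)=0$. ∎

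**Lemma 5** *Apart from a negligible set, every node $v$ in a horizontal region is inserted in an edge $pq$ with $x_p<x_v<x_q$.*

*Proof.* Call $v$ *oblique* if this fails and $c(v)\le4r/m$. It is enough to show that the phases of the oblique nodes sum to $O(T)$. By (1), an oblique $v$ acquires on insertion a neighbour $q(v)$ with $|x_{q(v)}-x_v|\le2r/m$.

Fix $r$. Split the final sequence into *stretches* by deleting every edge of length at least $r$ and the edge after each member of $Z_{r/8}$. Triples taken in order within a stretch have $\Delta\le r/8$.

Let $v$ be oblique, of phase $r$. A node $u$ in its stretch with $d(u,v)\ge r$ has $|x_u-x_v|\ge r/4$. To see this, apply (3) to $u$ if it lies in $B(v,m^6r/2)$, and otherwise to the first node outside that ball on the way to $u$. So $q(v)$ is outside the stretch.

Let $u_1,\ldots,u_k$, in order of insertion, be the oblique nodes of phase $r$ in one stretch for which $q(u_j)$ comes after the stretch. They occur along the stretch in this order. Hence their $x$-coordinates are monotone, with differences at least $r/4$.

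Follow the current edge whose arc contains the deleted edge after the stretch. Just after $u_j$ is inserted it is $u_jq(u_j)$. Each insertion in it extends its $x$-range by at most half the cost. So the insertions in it after $u_1$, up to and including $u_k$, cost at least $(k-1)r/4$. During this time its first end stays in the stretch.

The same argument applies in the other direction, and each insertion is counted at most twice. Thus $r$ times the number of oblique nodes of phase $r$ is at most $2r$ times the number of stretches, plus eight times the cost of the phase. Summing over $r\le L$ gives $O(T)$. ∎

**Lemma 6** *The nodes of the horizontal regions form a negligible set.*

*Proof.* Discard the nodes of cost zero and the exceptions in Lemmas 4 and 5. Discard also the nodes of phase $r$ whose $x$-coordinate is within $10m^2r$ of an end of their region. These cost $O(m^2w)$ in each region.

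Say that a remaining node $v$ has *class* $\lambda$ if $\lambda\le c(v)/2<2\lambda$. Then $\lambda\le w$, and no current box is nearer to $v$ than $\lambda$ when it is inserted. The nodes given by Lemma 4 are in the zone, so:

(∗) on each side of $v$, within horizontal distance $m^2r$, there is a zone node whose height differs from $y_v$ by at least $\lambda$.

*Cells.* For a link $g$ of width $\omega$, let $J_g$ be the interval of numbers within $\omega$ of a value of $f$ on $g$. It contains the heights of all zone nodes over $g$. Consecutive intervals meet, and $\sum_g|J_g|\le4w$.

List $\min J_g,\max J_g,\min J_g$ for each link from left to right, and apply Lemma 1 to this sequence, which has length $O(w)$. *Cut* a link at level $\lambda$ if one of its terms is selected at some level at least $\lambda/16$. A *$\lambda$-cell* is a maximal run of uncut links. Any two cells, of any levels, are nested or disjoint. If $N_\lambda$ counts the cut links and $\lambda$-cells, then $\sum_{\lambda\le w}\lambda N_\lambda=O(w)$.

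Within a $\lambda$-cell, the middle term of any triple is within $\lambda/32$ of the interval spanned by the outer terms. Hence $|J_g|\le\lambda/32$. If the first term of the cell is at most the last, comparison with these two terms gives

$$\max J_g\le\min J_{g'}+\lambda/16\quad\text{whenever $g$ equals or precedes $g'$.} \tag{4}$$

We then call the cell *ascending*. Otherwise the mirror image of (4) holds. A *cell node* is a zone node over the cell. Any two nodes $u,u'$ of a cell satisfy

$$|y_u-y_{u'}|\le2|x_u-x_{u'}|+\lambda/16. \tag{5}$$

Consider the nodes of class $\lambda$ of the region that lie in one $\lambda$-cell and have heights in an interval of length $\lambda/2$. By (4), a zone node horizontally between two of them differs in height from each of them by less than $\lambda$. Apply (∗) to the last one inserted, of phase $r$. All the others must be within horizontal distance $m^2r$ of it. So there are $O(m^2)$ of them. We call this the *band bound*.

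Call $v$, of class $\lambda$, *regular* if both its links lie in a $\lambda$-cell on which $f$ takes values above $y_v+m^5\lambda$ and below $y_v-m^5\lambda$. By the band bound, a region has $O(m^7N_\lambda)$ other nodes of class $\lambda$. They are negligible.

A regular node lies above both ends of the edge that receives it, or below both. Reflecting in the axes, it is enough to treat those that lie above and have ascending cells. For these the edge $pq$ satisfies

$$x_p<x_v<x_q,\qquad y_p,\,y_q\le y_v-\lambda. \tag{6}$$

*Long edges.* The *core* of $v$ is the set of nodes of its cell with heights within $10m\lambda$ of $y_v$. By the band bound and Lemma 3(c), any node lies in the cores of $O(m^3)$ nodes of class $\lambda$. So, by (2), we may discard every $v$ whose core contains an end of a final edge of length at least $m^4\lambda$.

By regularity, (4) and (5), a node within $m^4\lambda$ of the core is still a cell node. Hence, if we follow the final tour from a remaining $v$ in either direction, the first node $u$ outside the core is a cell node. It satisfies one of

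$$\begin{aligned}&y_u>y_v+10m\lambda,\\&y_u<y_v-10m\lambda\quad\text{and}\quad x_u<x_v-4m\lambda.\end{aligned} \tag{7}$$

*Reversals.* Suppose the arc of $pv$ has a member of $Z_{m\lambda}$ in its interior. Assign $v$ to the first such member $z$ reached from $v$. We claim that $z$ receives at most one node of class $\lambda$ from each direction.

Otherwise let $v'$ be a second one, lying between $z$ and $v$, with neighbours $p',q'$ as in (6). It was inserted after $v$, and $p'$ is on the far side of $z$. So $q'$ is $v$ or lies between $v'$ and $v$, and the arc of $v'q'$ has no member of $Z_{m\lambda}$ in its interior.

By (4) and (6), $q'$ is not a node of the cell of $v'$. So this arc first leaves the core of $v'$ at a node $u\ne q'$. Either case of (7) gives $\Delta(v',u,q')>m\lambda$, a contradiction. By Lemma 1 the assigned nodes are negligible, and we discard them.

*The remaining nodes.* Fix a region. For each remaining $v$, of class $\lambda$, put $I_v=(y_v-\lambda,\,y_v-\lambda/2)$. Fix a height $y$ and call a link $g$ *critical* if $y\in J_g$.

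If $y\in I_v$, let $E(v)$ be the set of critical links in the cell of $v$. It is nonempty by regularity. By (4) and the overlap of consecutive intervals, the links of the cell before the first member of $E(v)$ have $J_g$ below $y$. Those after the last member, which include both links at $v$, have $J_g$ above $y$.

The sets $E(v)$ are nested or disjoint. So the number of distinct ones is at most twice the number of critical links. We show that $O(m^2)$ nodes share any one set $E$.

Let $v$ and $v'$ share $E$, with classes $\lambda$ and $\lambda'$, and let $v'$ be inserted later. Suppose that $x_{v'}<x_v$. Then $v'$ lies between $E$ and $v$, in the cell of $v$.

The arc from $v$ to $p$ has no triple with $\Delta>m\lambda$. So if it leaves the core of $v$, it does so at a node $u$ of the second kind in (7). Every node from $u$ onwards then has coordinates at most $x_u+m\lambda/2$ and $y_u+m\lambda/2$. Such a node is below $y$ and, by (4) and (5), to the left of $v'$. All earlier nodes of the arc are in the cell of $v$.

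It follows that every node of the arc with $x\ge x_{v'}$ is above $y$. In particular $x_p<x_{v'}$. Every node of the arc with $x<x_{v'}$ is either below $y$ or lies over the links from the start of $E$ to $v'$. In the latter case it is in the cell of $v'$. So in both cases its height is at most $y_{v'}+\lambda'/16$.

Just before $v'$ is inserted, the path from $p$ to $v$ contains an edge joining nodes of these two kinds. Its box contains a point $(x_{v'},y')$ with $y<y'\le y_{v'}+\lambda'/16$. This point is at distance less than $\lambda'$ from $v'$, contradicting the class of $v'$.

So the nodes sharing $E$ are inserted from left to right. Let $v'$ be the last, of phase $r'$ and class $\lambda'$. Every zone node horizontally between the first of them and $v'$ has height in $(y,\,y_{v'}+\lambda'/16]$. By (∗), they are all within horizontal distance $m^2r'$ of $v'$. Hence there are $O(m^2)$ of them.

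Integrating over $y$ gives $\sum_v|I_v|=O(m^2)\sum_g|J_g|=O(m^2w)$. Since $c(v)<8|I_v|$, Lemma 3 completes the proof. ∎

**Theorem 1** *There is an absolute constant $C$ such that, in every run of farthest insertion in the rectilinear plane, each subtour $S_i$ has length at most $C$ times that of a shortest tour on its nodes.*

*Proof.* Lemmas 2 and 6, with the corresponding statement for vertical regions, give $T\le O(T/m)+O_m(L)$. Fix $m$ so large that the first term is at most $T/2$. Then $T\le CL$. Finally, $S_1,\ldots,S_i$ is itself a run on the nodes of $S_i$. ∎

**Corollary 1** *Take any run in the rectilinear plane and any subtour $S^*$. The first $S_i$ with $e(S_i)\le3e(S^*)$ satisfies $l(S_i)\le3C\,l(S^*)$.*

*Proof.* Put $e=e(S^*)$ and assume $i\ge2$. The nodes of $S_i$ are more than $3e$ apart, so their nearest nodes on $S^*$ are more than $e$ apart. Hence $ie\le l(S^*)$. Adding detours to $S^*$ and taking shortcuts gives a tour on the nodes of $S_i$ of length at most $l(S^*)+2ie\le3l(S^*)$. Now apply Theorem 1. ∎

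In particular, $S^*$ may be a subtour centre for any bound on length.

## 5. INSTANCES IN THREE DIMENSIONS

The idea is first to make the circuit run along one short segment $K$ times. We then make all $K$ passes follow many small detours, each of which a good tour follows only once.

Write points as $(t,x,y)$. Call $t$ the *time*, $(x,y)$ the *position* and $y$ the *height*. Write $u\prec v$ if $t_v-t_u$ exceeds the distance between the positions of $u$ and $v$. This relation is transitive, and

$$u\prec v\ \text{ and }\ t_z\le t_u\quad\text{imply}\quad d(z,u)<d(z,v). \tag{8}$$

The mirror image of (8) also holds. A *window* $AB$ is a pair of nodes with the same position and $t_A<t_B$. A point $u$ is *inside* it if $A\prec u\prec B$.

Begin with $U=(10,0,0)$ and $V=(11,0,0)$. These, with the nodes that we shall put inside $UV$, form the *right half* of the instance. The *left half* is their image under $t\mapsto-t$. By symmetry we may suppose that the run starts in the left half.

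By (8), the second node is $V$ and the next node chosen from the right half is $U$. It costs nothing in either edge at $V$. The left half is too distant to affect the subsequent order in the right half, and its nodes never enter an edge with both ends in the right half. We shall prescribe an edge for every other node of the right half. We show that it is a cheapest edge however ties between farthest nodes are resolved.

### Making the passes

A window $AB$ *carries $k$ passes* if:

- $A$ and $B$ are present, and no present node has time strictly between theirs;
- the boxes of $k$ current edges contain the segment $AB$;
- any other edge covering its time interval has its box at distance at least $d(A,B)$ from the segment.

A *pass* is one of these $k$ edges, or the path that later replaces it. The window $UV$ carries two passes.

Suppose $AB$ carries $k$ passes. Halve the segment repeatedly, inserting the midpoints in the passes at no cost. With enough midpoints we can arrange that every pass has nodes on both sides of one of the resulting segments. Choose coordinates in which this segment runs from $(0,0,0)$ to $(100,0,0)$. Add the nodes

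$$u_1=(50,0,4),\quad u_2=(21,4,0),\quad u_3=(19,0,4),\quad A'=(20,0,0),\quad B'=(20.5,0,0).$$

All further nodes will be inside $A'B'$. Using (8), we see that the midpoints are chosen first, coarser ones before finer ones. These five nodes then follow in the order shown, at distances $54$, $25$, $10$, $5$ and $0.5$.

Each of $u_1$ and $u_2$ is at distance 4 from the nearest box of every pass, and no other box is as near. Put both in the first pass. Then $u_3$ is at distance 2 from $[u_2,u_1]$ and at least 4 from every other box, so it goes between $u_2$ and $u_1$. Put $A'$ and $B'$, at no cost, in the edge that reaches $u_2$ from the time axis.

The segment $A'B'$ now lies in the boxes of $A'B'$, of $u_2u_3$ and of the other $k-1$ passes. It is at distance 4 from $[u_3,u_1]$. So it carries $k+1$ passes. Repeating this gives a window $A_0B_0$ that carries $K$ passes. The construction so far depends only on $K$.

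### Lengthening the passes

Let $G$ be a large integer. For $j=1,\ldots,K$ put

$$h_j=G^{2(K-j)},\qquad s_j=Gh_j,\qquad D=s_1.$$

Define a walk with unit steps in the plane of positions. It follows the $x$-axis from $0$ to $D$. At each multiple $x$ of $s_K$, including $0$ and $D$, it climbs to height $h_j$ and comes down again, where $j$ is least such that $s_j$ divides $x$. Finally it returns along the axis to the origin. It has $2D$ horizontal steps and $Y$ vertical steps, where

$$Y\le\sum_j2h_j(D/s_j+1)\le4KD/G. \tag{9}$$

Put $N=2D+Y$. The *sites* are, in order, $K$ opening sites at the origin, the $N+1$ successive points of the walk, and $K$ closing sites at the origin. *Row $j$* consists of one site at $(x,h_j)$ for each multiple $x$ of $s_j$ in $[0,D]$. We take it on the way down if $x=0$, and on the way up otherwise. Thus, for $i<j$, row $j$ lies between the first and last sites of row $i$.

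*Schedule* the $n_0=N+1+2K$ sites as follows: the opening sites, the closing sites, rows $1,\ldots,K$ (each from left to right), and then the rest. Pass $j$ receives one opening site, one closing site and row $j$. Each remaining site goes to a pass in which its position is cheapest to insert, given the sites scheduled before it and keeping the sites of each pass in order.

We now describe how to *fill* a window $AB$. Choose coordinates in which its position is the origin and its length is $\Lambda=1000KN\cdot2^{n_0}$. We keep a list of nodes, initially $A,B$, and call consecutive nodes a *gap*. Each new node is placed in a gap and assigned to a pass. Its prescribed edge is the edge of that pass that spans the gap. Its *radius* is its distance from the nearer end of the gap.

To *bisect* a gap at a given position is to add the node with that position that is equidistant from its ends. A *copy* is a bisecting node with the position and pass of the left end.

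**Step 1.** For $i=1,\ldots,n_0$, bisect every gap. In one gap use the $i$th scheduled site, and in all others use a copy. The gap for the site is the one that keeps the sites in order, each followed by its copies.

Positions differ by at most $N$, so the radii in the $i$th sweep lie in $[2^{-i}\Lambda,\,2^{-i}\Lambda+2N]$. These intervals are disjoint.

**Step 2.** Bisect gaps of length at least 20 by copies until all lengths lie in $[10,20)$. Each site is now followed by at least $7K$ gaps with both ends at its position.

**Step 3.** For each vertical step of the walk in turn, from $P$ to $P'$, make a *transfer*. It puts at most one node in each of the first $7K$ gaps after the site $P'$. Call the pass of that site the *host* and the other passes *guests*. Let $\eta=(1,0)$ if $P$ has $x=D$, and $\eta=(-1,0)$ otherwise.

First give each guest a node at position $P$. Then, in successive blocks of gaps, make the three moves

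$$P\ \to\ P+\eta\ \to\ P'+\eta\ \to\ P'.$$

To move from $Q$ to $Q'$, consider the edge of each guest that spans the block. Order the guests by nonincreasing distance from $Q'$ to the positions in the box of that edge. In this order from left to right, give each guest a pair of nodes, at $Q$ and then at $Q'$. The pairs are to be *inserted* in the reverse order, with the node at $Q$ first in each pair.

Every transfer position is within 2 of $P'$. So we can choose the time of a transfer node to give it any radius in $(4.5,5)$, measured from the left end of its gap. Choose radii that decrease strictly in the intended order of insertion, through all the transfers. Take them all from an interval containing no radius used in Step 4.

**Step 4.** Consider each gap that is not among those reserved for a transfer and whose ends have the same height. Join its ends by a *staircase*: a path parallel to the time axis, except for a change of $x$, if one is needed, at the middle time. This is a shortest path. Halve it repeatedly into $2^J$ equal parts, giving the new nodes to the pass of the left end.

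A part is a *new window* if it has an adjacent part of the same staircase on each side and all three are parallel to the time axis.

The gaps of the vertical steps and transfers occupy time at most $160KY$. So for large $J$ the new windows have total length at least $\Lambda-200KY$. We fill $A_0B_0$, then all its new windows, and so on for finitely many generations.

**Lemma 7** *Every run inserts the nodes inside $A_0B_0$ in nonincreasing order of radius.*

*Proof.* Let $u$ be placed in the gap $ab$ while filling $AB$. We prove two statements, whose mirror images hold in the same way.

(i) Every node listed strictly between $a$ and $u$ is nearer to $a$ than $u$ is.

(ii) Every node listed after $b$ is at least as far from $u$ as $b$ is.

Call $A$, $B$ and the nodes of Steps 1–3 *primary*. Consecutive primary nodes are related by $\prec$. Every node $z$ between consecutive primary nodes $a',b'$ satisfies $a'\prec z\prec b'$. For staircase nodes this holds because $x$ changes by at most 1, at the middle time. For nodes in new windows it follows by induction and transitivity.

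So (8) gives (i) when $u$ is primary. When $u$ is on a staircase, (i) follows because the staircase is a shortest path, together with (8) for nodes in new windows. The same two facts give (ii) for nodes up to and including $B$.

If $AB$ is a new window, a node $z$ after $B$ either belongs to the adjacent part, so that $B\prec z$, or has $t_z-t_B\ge d(A,B)$. In both cases $d(u,z)\ge d(u,B)$. This proves (ii). Nodes not in the list of $A_0B_0$ are farther from $u$ than $d(A_0,B_0)$.

Suppose now that $a$ and $b$ are present and no node between them is. By (ii), the distance from $u$ to the present nodes equals its radius. If other nodes lie between $a$ and $b$, then $u$ is equidistant from $a$ and $b$, and by (i) those nodes are strictly nearer to the present nodes. The lemma follows by induction. ∎

In particular, the sweeps of Step 1 occur in order. The transfers occur in order after Step 2, uninterrupted by other nodes of their window, and before any new window of it is entered.

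**Lemma 8** *If earlier nodes have entered their prescribed edges, then the prescribed edge of the next node inside $A_0B_0$ is a cheapest edge for it.*

*Proof.* A copy costs nothing, since its edge starts at a node with the same position. Copies do not change the positions of the ends of edges spanning other gaps.

We first note that an edge with exactly one end inside a window has that end at the position of the window. This is clear until the opening and closing sites are all present, since until then no other position is used. Afterwards the first node of a pass in the window is no later than its opening site, and the last is no earlier than its closing site. If such a node lies in a new window, we apply induction.

Next consider any moment after Step 1 when no transfer is under way. Let $o$ be a point of a staircase, or the left end of the gap of a vertical step. We claim that every pass edge spanning $o$ has $x_o$ in its $x$-range.

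Along the walk, $x$ rises from $0$ to $D$ and then falls to $0$, and every pass has sites with $x=0,D,0$ in this order. The ends of the edge have the $x$-coordinates of the walk at their places in the list. For ends in new windows this was just noted. For ends in transfers it holds because each pass enters and leaves a transfer with the $x$-coordinate of $P$. This gives the claim when both ends are in the window. If one is not, the other end and $o$ are both at the origin.

Once the transfers before $o$ are complete, the edge also has an end at the height of $o$. This is because each pass leaves a transfer at $P'$ and the height is constant until the next vertical step. So the box then contains $o$.

Three kinds of node therefore cost nothing:

- the first nodes given to the guests in a transfer;
- the opening and closing sites of a new window, as in $A_0B_0$;
- the staircase nodes, since the left end of the prescribed edge lies on the same staircase.

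It remains to treat the sites of the walk and the moves. For these nodes the distance to the prescribed box is less than the time to either end of the gap. So we need only compare the $K$ edges that span the gap.

A site of row $j$ is at distance $h_j$ from the box of pass $j$ if it is the first in its row, and $s_j$ otherwise. For $i<j$, the edge of pass $i$ has both ends at height $h_i$, and $h_i-h_j\ge s_j\ge h_j$. For $i>j$, both ends are at the origin, which is no nearer than the box of pass $j$. The remaining sites were assigned to cheapest passes.

In a move from $Q$ to $Q'$, a node at $Q$ costs nothing. A node at $Q'$ is within distance 1 of its own box. The guests whose pairs are already present have edges with both ends at $Q$, at distance 1. The other guests are no nearer, by the ordering. In the first two moves the host is at distance 2 and 1 respectively. The third move costs nothing: by the choice of $\eta$, the $x$-coordinate of $P'$ lies between those of $P'+\eta$ and of the next node of the guest. ∎

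**Theorem 2** *Let $K\ge2$.*

*(a) There is a rectilinear instance in three dimensions on which, for every starting node, some run has $T>KL/4$.*

*(b) There is a rectilinear instance in four dimensions on which every run has $T>KL/4$.*

*Proof.* Take $G\ge1600K^2$, and put $\varepsilon=D/\Lambda$ and $\delta=800K^2/G$. We measure the effect of filling one window, in its own units.

Every pass now goes from $x=0$ to $x=D$ and back, so the prescribed tour grows by at least $2KD$. Each transfer node adds at most 4 to the path through the nodes in list order. So that path grows by at most $2D+Y+28KY\le3D$, by (9). Also by (9), the new windows have total length at least $(1-\delta\varepsilon)\Lambda$.

Let $w_i$ be the total length of the windows of generation $i$, so that $w_0=d(A_0,B_0)$. Fill $R=\lceil1/(2\delta\varepsilon)\rceil$ generations. Then $w_i\ge w_0/2$ for $i<R$, and so

$$W=\varepsilon\sum_{i<R}w_i\ge\frac{w_0}{4\delta}.$$

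By Lemma 8 there is a run that follows the prescriptions. For it, $T\ge2KW$. Visiting the nodes of $A_0B_0$ and its mirror image in list order gives $L\le L_0+6W$, where $L_0$ depends only on $K$. Since $w_0$ also depends only on $K$, we can choose $G$ so large that $W\ge L_0$. Then $T/L\ge2K/7$, which proves (a).

For (b), the prescriptions arrange the right half as a fixed path starting at $U$. Give its nodes positive fourth coordinates that decrease strictly along this path. Give their mirror images the negatives of these coordinates. Take all of them so small that every strict comparison of distances or insertion costs is preserved. Every run in four dimensions is then a run of the three-dimensional instance.

Consider a node of the right half other than $U$ and $V$. Its fourth coordinate lies between those of the ends of its prescribed edge, so the cost of that edge is unchanged. Every other edge with an end in the right half becomes strictly dearer, except the edge joining $U$ to the left half. That edge, and the edges within the left half, were strictly dearer already. Hence every run follows the prescriptions. For small enough fourth coordinates the ratio still exceeds $K/4$. ∎

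## 6. DISCUSSION

In the rectilinear plane, the logarithmic factor in Theorem 1 of [10] can be replaced by a constant without modifying the heuristic. In three dimensions it cannot, and the modified heuristic of [10], with its ratio of two, can be better by an arbitrarily large factor. The third dimension allows one coordinate to dictate the order of insertion while the other two hold the rows.

The plane with the maximum norm is isometric to the rectilinear plane, so Theorem 1 and Corollary 1 hold there too. Theorem 2 shows that no constant bound follows merely from distances being given by a norm in fixed dimension. In particular, bounded doubling dimension is not enough.

Both results are qualitative. The constant from Section 4 is far too large to explain observed performance, and the instances of Section 5 grow extremely fast with $K$. We have not determined the best constant in the plane or the rate of growth in three dimensions. Nor have we decided whether three dimensions suffice to make every run bad.
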